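# The Cost of the Equality Constraint in Training ν-Support Vector Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

With matching parameters, ν-Support Vector Regression (ν-SVR) and ϵ-Support Vector Regression (ϵ-SVR) share an optimal solution. We ask whether decomposition methods can solve them equally fast, and show that in general they cannot. For $l$ random points in $R^n$, the RBF kernel and a fixed relative accuracy, the best two-variable method for ϵ-SVR takes $\Theta(l+Cl^{1-2/n})$ iterations. For ν-SVR from the standard initial solution, the order is the same if the spread of the noise does not depend on the input. Otherwise it is $\Theta(Cl)$. The lower bound holds for every working set selection, and even if all of $\alpha$ or all of $\alpha^*$ is optimized at once. We give two ways to close the gap: four-variable updates, and an initial solution found by sorting.

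## 1 Introduction

Consider data $(x_i,y_i)\in R^n\times R$, $i=1,\dots,l$, and a feature map $\phi$ into a Hilbert space $H$. For dual variables $z=(\alpha,\alpha^*)\in R^{2l}$, write

$$\beta=\alpha^*-\alpha,\qquad \Phi\beta=\sum_i\beta_i\phi(x_i),\qquad F(z)=\tfrac12\|\Phi\beta\|^2-y^T\beta .$$

Let $e$ be a vector of ones. In the scaling of LIBSVM (Chang and Lin 2011), the dual of ϵ-SVR is

$$(D_\epsilon)\qquad \min\ F_\epsilon(z)\equiv F(z)+\epsilon e^Tz,\qquad e^T\beta=0,\quad 0\le z_j\le C.$$

In ν-SVR (Schölkopf et al. 2000), the term $\epsilon e^Tz$ gives way to the constraint $e^Tz\le C\nu l$. Chang and Lin (2002, Theorem 1) proved that this constraint may be made an equality, so LIBSVM solves

$$(\bar D_\nu)\qquad \min\ F(z),\qquad e^T\alpha=e^T\alpha^*=C\nu l/2,\quad 0\le z_j\le C.$$

Denote the optimal values by $-V_\epsilon$ and $-V_\nu$, and let $\hat\epsilon$ be an optimal tube width of the primal ν-SVR problem. Duality gives $V_\nu=V_{\hat\epsilon}+C\nu l\hat\epsilon$. Hence each feasible point of $(\bar D_\nu)$ has the same optimality gap in both problems:

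$$F(z)+V_\nu=F_{\hat\epsilon}(z)+V_{\hat\epsilon}.\tag{1.1}$$

Both problems are solved by Sequential Minimal Optimization (SMO) (Platt 1998), which changes two variables at a time. The *standard initial solution* is $z^0=0$ for $(D_\epsilon)$. For $(\bar D_\nu)$ it has $\alpha^0=\alpha^{*0}$, with entries filled up to $C$ in index order until their sum is $C\nu l/2$. Both have objective value zero.

Chang and Lin (2002) observed similar iteration counts for the two problems, and a steep growth with $C$ which they left unexplained. Their theorem shows that the equality does not change the optimum. We ask whether it changes the number of iterations that the best working set selection needs.

For random data and a fixed relative accuracy in the dual objective, we obtain the following answer.

| Problem and working set | Homoscedastic | Heteroscedastic |
|---|---|---|
| $(D_{\hat\epsilon})$, two variables | $\Theta(l+Cl^{1-2/n})$ | $\Theta(l+Cl^{1-2/n})$ |
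| $(\bar D_\nu)$, two variables | $\Theta(l+Cl^{1-2/n})$ | $\Theta(Cl)$ |
| $(\bar D_\nu)$, four variables | $O(l+Cl^{1-2/n})$ | $O(l+Cl^{1-2/n})$ |

Thus the equality can cost a factor of order $\min(C,l^{2/n})$. In $(D_\epsilon)$, an $\alpha_i$ and a nearby $\alpha_j^*$ can grow together with little change in $\Phi\beta$. In $(\bar D_\nu)$, all the mass is present from the start and must be carried to the noisy regions. SMO carries $\alpha$ and $\alpha^*$ separately, and neither can get far ahead of the other.

Upper bounds for decomposition methods are in, for example, (Hush et al. 2006; List and Simon 2009; Ramesh et al. 2023). Kao et al. (2004) explained why these methods are slow for linear classification with large $C$. To our knowledge, no earlier result separates the two regression formulations, or determines their optimal iteration counts on random data.

Section 2 gives a lower bound valid for all data, and Section 3 describes the algorithms. Sections 4 and 5 treat random data and establish the table. Section 6 discusses the stopping condition and the initial solution.

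## 2 A Lower Bound for One-Sided Methods

**Definition 1** *An iteration from a feasible $z$ to a feasible $z'$ is* regular *if $\nabla F(z')^T(z'-z)\le0$, with $F_\epsilon$ in place of $F$ for $(D_\epsilon)$. It is* one-sided *if it changes only $\alpha$ or only $\alpha^*$.*

A regular iteration is one which does not pass the minimum on its line. Solving a sub-problem exactly is regular, and so is an exact or shortened line search.

In $(\bar D_\nu)$, a block which changes must change in at least two entries. Every iteration with at most three variables is therefore one-sided. This covers the selection of Chang and Lin (2002) and the second order selection of Fan et al. (2005), with or without shrinking.

The following inequality is standard.

**Lemma 1** *A regular iteration decreases the objective by at least $\frac12\|\Phi(\beta'-\beta)\|^2$.*

**Proof.** Expanding at $z'$ gives $F(z)-F(z')=-\nabla F(z')^T(z'-z)+\frac12\|\Phi(\beta'-\beta)\|^2$. The same holds for $F_\epsilon$. □

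We now compare the distance to be covered with the step lengths, as Mukherjee et al. (2013) did for AdaBoost. Here it is essential to measure the two blocks separately.

**Theorem 1** *If $T$ regular one-sided iterations lead from $z^0$ to $z$, and $F(z)<F(z^0)$, then*

$$T\ge\frac{\big(\|\Phi(\alpha-\alpha^0)\|+\|\Phi(\alpha^*-\alpha^{*0})\|\big)^2}{2\,(F(z^0)-F(z))}.\tag{2.1}$$

**Proof.** In a one-sided iteration the changes satisfy $\|\Phi\Delta\alpha\|+\|\Phi\Delta\alpha^*\|=\|\Phi\Delta\beta\|$. Summing over iterations, the numerator is at most $(\sum\|\Phi\Delta\beta\|)^2\le T\sum\|\Phi\Delta\beta\|^2$. Now apply Lemma 1. □

Three points already give an unbounded gap. Take distinct inputs, the RBF kernel, $y=(0,1,-1)$, $\nu=2/3$ and $\epsilon=1/2$. Put $d_{ij}=\|\phi(x_i)-\phi(x_j)\|$ and suppose $Cd_{23}\le1/2$.

Let $z$ have $\alpha_2^*=\alpha_3=C$ and all other entries zero. As $\|\Phi\beta\|\le1/2$, it satisfies the Karush-Kuhn-Tucker (KKT) condition of $(D_\epsilon)$ with bias zero. It is the only optimum (Chang and Lin 2002, Lemma 4). Since $e^Tz=C\nu l$, it is also the only optimum of $(\bar D_\nu)$.

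At the zero vector, $(\alpha_2^*,\alpha_3)$ is the only violating pair. So SMO solves $(D_\epsilon)$ in one iteration under every selection of violating pairs. By (2.1), every selection needs at least $C(d_{12}+d_{13})^2/4$ iterations for $(\bar D_\nu)$.

If instead $x_2=x_3$, alternate between the pairs $(\alpha_1^*,\alpha_2^*)$ and $(\alpha_1,\alpha_3)$. The objective is then $\frac12d_{12}^2(\alpha_2^*-\alpha_3)^2-\alpha_2^*-\alpha_3$, and $z$ is reached in $\lceil Cd_{12}^2\rceil+1$ iterations. Hence the constant in (2.1) is sharp.

## 3 Algorithms

From now on, $x_i\in[-1,1]^n$ and the kernel is an RBF kernel of fixed width. Divide the cube into equal cubes of side $h$, called *cells*. We identify a cell with the indices of its inputs.

Let $L_k$ be the space of all $z$ such that $\sum_{i\in G}\beta_ig(x_i)=0$ for each cell $G$ and each polynomial $g$ of degree below $k$. These polynomials form a space of dimension $N_k=\binom{n+k-1}{n}$. The map $\phi$ has bounded derivatives of every order, so Taylor expansion in each cell gives

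$$\|\Phi\beta\|\le\rho\|z\|_1\quad\text{for }z\in L_k,\qquad \rho\equiv c_kh^k,\tag{3.1}$$

where $c_k$ depends only on $k$, $n$ and the kernel. This use of vanishing moments goes back to Beylkin et al. (1991).

A *circuit* of a subspace $S$ is a nonzero vector of $S$ with minimal support. Every $u\in S$ is a sum of at most $\dim S$ circuits which *conform* to $u$, meaning that their nonzero entries have the same signs as those of $u$ (Rockafellar 1969). We use three subspaces.

1. For $(D_\epsilon)$, let $S_1=L_k$. A circuit lies in one cell and has at most $N_k+1$ nonzero entries.
2. For $(\bar D_\nu)$, let $S_2=\{u\in L_k: e^Tu=0\}$. A circuit has at most $2N_k+2$ nonzero entries.
3. For $(\bar D_\nu)$, let $S_3\subset L_1$ consist of the vectors whose two blocks each sum to zero on every cell. A circuit is a pair within one block and one cell.

To check the second claim, write a circuit of $S_2$ as a conforming sum of circuits of $L_k$. Either one term has zero sum, or two terms have sums of opposite signs. That term, or a positive combination of those two, is a nonzero vector of $S_2$. Minimality gives the bound.

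**The cell method.** Fix one of these subspaces $S$ and a number $\gamma>0$. Write $F$ and $V$ for the objective and the negated optimal value of the problem being solved. For $u\in S$ with $\|u\|_1\le1$, and $t\ge0$ with $z+tu$ feasible, define the *gain* as

$$tv-\tfrac12\rho^2t^2,\qquad v\equiv-\nabla F(z)^Tu .$$

In each iteration, choose $(u,t)$ whose gain $\Gamma$ is at least the largest gain of any circuit of unit 1-norm. Stop if

$$\Gamma\le\min\{\gamma C/8,\ \gamma^2/(32\rho^2)\}.\tag{3.2}$$

Otherwise do an exact line search along $u$. For a pair, this is an ordinary SMO step. The analysis by conforming sums follows Tseng and Yun (2009).

**Lemma 2** *From a feasible $z^0$ with $F(z^0)=0$, the cell method stops within*

$$V\Big(\frac{8}{\gamma C}+\frac{32\rho^2}{\gamma^2}\Big)$$

*iterations. Its output satisfies $F(z)\le F(\hat z)+\gamma Cl$ for every feasible $\hat z\in z^0+S$.*

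**Proof.** By (3.1), an iteration decreases $F$ by at least $\Gamma$. This gives the count.

At the output, write $\hat z-z=\sum_jm_ju_j$ with $m_j>0$ and at most $2l$ conforming circuits of unit 1-norm. Each $z+m_ju_j$ is feasible, and $\sum m_j\le2Cl$. Let $v_j=-\nabla F(z)^Tu_j$. If $v_j\ge m_j\rho^2$, the step $m_j$ shows that $\Gamma\ge m_jv_j/2$. If $0<v_j<m_j\rho^2$, the step $v_j/\rho^2$ shows that $\Gamma\ge v_j^2/(2\rho^2)$. In all cases $m_jv_j\le m_j\rho\sqrt{2\Gamma}+2\Gamma$. By convexity and (3.2),

$$F(z)-F(\hat z)\le\sum_jm_jv_j\le2Cl\rho\sqrt{2\Gamma}+4l\Gamma\le\gamma Cl.\qquad\square$$

For $k=1$ the selection costs $O(l)$, the same as the gradient update. A circuit of $L_1$ is then a pair within one block, or an $\alpha_i$ and an $\alpha_j^*$ which rise together or fall together. A circuit of $S_2$ is a pair within one block, or a rising pair plus a falling pair with equal weights.

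Give each variable an upward room $C-z_j$ and a downward room $z_j$. Keeping these $4l$ rooms sorted costs $O(l)$ per iteration, since at most eight change. Scan them in decreasing order, admitting one variable and direction at a time. For each cell, record the steepest admitted variable of each block and direction. Over all cells, record the steepest pair of each kind. Records only improve, so an admission costs $O(1)$.

After each admission, evaluate the allowed moves formed from the recorded pairs, limiting each change by the current room. The gain of the best circuit is matched when its last variable is admitted.

## 4 When the Data Are Random

**Assumption 1** *The pairs $(x_i,y_i)$ are independent copies of $(x,y)$. The law $\mu$ of $x$ has a bounded density on $[-1,1]^n$. Given $x$, the target has a positive density on $R$, and $E|y|<\infty$. The parameter $\nu\in(0,1)$ is fixed, and $1\le C\le l^A$ for a fixed $A$.*

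"With high probability" (w.h.p.) means with probability tending to one as $l\to\infty$. Constants may depend on everything which is fixed, but not on $l$ or $C$.

Let $\kappa_t(x)$ be the conditional $t$-quantile of $y$. For $\epsilon>0$ there is a unique $p_\epsilon(x)\in(0,1/2)$ with $\kappa_{1-p_\epsilon}(x)-\kappa_{p_\epsilon}(x)=2\epsilon$. As $\epsilon$ grows, $Ep_\epsilon$ decreases continuously and strictly from $1/2$ to $0$. So there is a unique $\epsilon_0$ with $Ep_{\epsilon_0}=\nu/2$. Put

$$p=p_{\epsilon_0},\qquad f(x)=\tfrac12\big(\kappa_{1-p(x)}(x)+\kappa_{p(x)}(x)\big),\qquad r=y-f(x).$$

The function $f$ is integrable, because it is within $\epsilon_0$ of the conditional median. Given $x$, each of the events $r>\epsilon_0$ and $r<-\epsilon_0$ has probability $p(x)$.

**Definition 2** *The data are* homoscedastic *if $\kappa_{1-\nu/2}(x)-\kappa_{\nu/2}(x)$ is almost surely constant, or equivalently if $p=\nu/2$ almost surely. Otherwise they are* heteroscedastic.

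For the model $y=m(x)+\sigma(x)\xi$ with $\xi$ independent of $x$, homoscedastic means that $\sigma$ is constant.

Define

$$\chi_i^*=1\{r_i>\epsilon_0\},\qquad \chi_i=1\{r_i<-\epsilon_0\},\qquad s_i=\chi_i^*-\chi_i .$$

Let $\bar r=E[\,|r|\mid|r|>\epsilon_0]$ and $R=\nu\bar r$. Since $E[s_i\mid x_i]=0$,

$$R=\nu\epsilon_0+E(|r|-\epsilon_0)_+=E[y_is_i].\tag{4.1}$$

We will also use the following bound, valid whenever $|v_i|\le C$ for all $i$ and $B>0$:

$$|y^Tv|\le B\|v\|_1+C\sum_i|y_i|1\{|y_i|>B\}.\tag{4.2}$$

The vector $\beta=Cs$ has the right linear term, but its quadratic term can be far too large. The next lemma lets us remove that term by a small change.

**Lemma 3** *Condition on the inputs, and let $G$ be a cell with $K$ points. There are $\theta_i\in[0,1]$ with $\sum_G\theta_is_ig(x_i)=0$ for all polynomials $g$ of degree below $k$, and*

$$\sum_G(1-\theta_i)\le Z_G\equiv2\max_g\Big|\sum_{i\in G:\,g(x_i)>0}s_i\Big|.$$

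*Moreover, $EZ_G\le cK^{2/3}$, where $c$ depends only on $n$ and $k$.*

**Proof.** Minimize $\sum(1-\theta_i)$ under the stated constraints. This linear program is feasible, and by duality its value is $\max_g\sum_G\min(1,s_ig(x_i))$. For $s\in\{0,\pm1\}$ and real $u$,

$$\min(1,su)\le s\int_0^1\big(1\{u>t\}-1\{-u>t\}\big)\,dt .$$

As $g-t$ and $-g-t$ have degree below $k$, the first claim follows.

The positivity sets of an $N_k$-dimensional space of functions cut out at most $(K+1)^{N_k}$ subsets of $K$ points (Devroye et al. 1996, Chapter 13). The $s_i$ are independent, centered and bounded by one. The sub-Gaussian maximal inequality (Boucheron et al. 2013, Section 2.5) gives

$$EZ_G\le2\sqrt{2K\log\big(2(K+1)^{N_k}\big)}\le cK^{2/3}.\qquad\square$$

For a number $\Lambda\ge1$, we use $\lfloor(l/\Lambda)^{1/n}\rfloor$ cells per side. There are $J\le l/\Lambda$ cells, and $h=O(l^{-1/n})$ when $\Lambda$ is fixed.

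**Lemma 4** *Given $\gamma>0$ and $k\ge1$, there is $\eta>0$ such that, for every large enough fixed $\Lambda$, the following holds w.h.p. Split the indices into groups $G$, each a union of cells. Let the numbers $a_G\in[0,C|G|]$ have sum $C\nu l/2$ and satisfy*

$$\sum_G\Big(\Big|a_G-C\sum_{i\in G}\chi_i\Big|+\Big|a_G-C\sum_{i\in G}\chi_i^*\Big|\Big)\le\eta Cl.\tag{4.3}$$

*Then $(\bar D_\nu)$ has a feasible $\hat z\in L_k$ with $\sum_G\hat\alpha_i=\sum_G\hat\alpha_i^*=a_G$ for all $G$, and $F(\hat z)\le-(R-\gamma)Cl$.*

**Proof.** Since $L_{k+1}\subset L_k$, we may assume $2k>n(A+1)$. By (3.1), every feasible point of $L_k$ then has $\|\Phi\beta\|^2=o(Cl)$. Choose $B$ with $E|y|1\{|y|>B\}<\gamma/4$, and let $\eta=\gamma/(12B)$.

Apply Lemma 3 in each cell, put $\beta_i=C\theta_is_i$, and let $Z$ be the sum of the $Z_G$ over cells. Hölder's inequality gives

$$EZ\le cl^{2/3}J^{1/3}\le cl\Lambda^{-1/3}.\tag{4.4}$$

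Replacing one observation changes $Z$ by at most 4, so its variance is $O(l)$ by the Efron–Stein inequality. For large $\Lambda$ we thus have $\|\beta-Cs\|_1\le CZ\le\eta Cl$ w.h.p.

In a group $G$, the positive and negative parts of $\beta$ have the same sum $b$, and

$$b\le C\sum_G\chi_i^*\le C|G|-C\sum_G\chi_i .$$

Scale $\beta$ on $G$ so that this sum becomes $b'=\min(b,\,a_G,\,C|G|-a_G)$, and call the result $\hat\beta$. The moment conditions are preserved. The change in 1-norm is $2(b-b')$, which is at most twice the term of $G$ in (4.3). Hence $\|\hat\beta-Cs\|_1\le3\eta Cl$.

Next set $\hat\alpha_i^*=(\hat\beta_i)_++\omega_i$ and $\hat\alpha_i=(-\hat\beta_i)_++\omega_i$, where $0\le\omega_i\le C-|\hat\beta_i|$ and $\sum_G\omega_i=a_G-b'$. This is possible because $C|G|-2b'\ge a_G-b'\ge0$.

By (4.2), $|y^T(\hat\beta-Cs)|\le\gamma Cl/2$ w.h.p. By (4.1), $y^Ts/l\to R$. The bound on $F(\hat z)$ follows. □

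With a single group, (4.3) holds w.h.p. by the law of large numbers. Next we show that these points are nearly optimal, and that all nearly optimal points resemble them. A feasible point is a *$\delta$-solution* if its objective value is at most $-(1-\delta)V$.

**Lemma 5** *We have $V_\nu/(Cl)\to R$ in probability, and $V_{\hat\epsilon}=\Theta(Cl)$ w.h.p. For each $\eta>0$ there is $\delta>0$ such that w.h.p. every $\delta$-solution of $(\bar D_\nu)$ satisfies $\|z-C(\chi,\chi^*)\|_1\le\eta Cl$.*

**Proof.** Let

$$\Psi(z)=\sum_i\big(|r_i-\epsilon_0|\,|\alpha_i^*-C\chi_i^*|+|r_i+\epsilon_0|\,|\alpha_i-C\chi_i|\big).$$

For feasible $z$, the equality $e^Tz=C\nu l$ gives

$$y^T\beta=\epsilon_0C\nu l+C\sum_i(|r_i|-\epsilon_0)_+-\Psi(z)+\sum_if(x_i)\beta_i.\tag{4.5}$$

Regard $\psi\in H$ as the function $\psi(x)=\langle\psi,\phi(x)\rangle$. Then

$$\sum_if(x_i)\beta_i\le C\sum_i|f(x_i)-\psi(x_i)|+\|\psi\|\,\|\Phi\beta\|.\tag{4.6}$$

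These functions are dense among the continuous functions on the cube (Steinwart 2001), so $E|f-\psi|$ can be made arbitrarily small. Also $\|\psi\|\|\Phi\beta\|-\frac12\|\Phi\beta\|^2\le\frac12\|\psi\|^2=o(Cl)$. Therefore, uniformly over feasible $z$,

$$-F(z)\le RCl-\Psi(z)+o_P(Cl).$$

Together with Lemma 4, this proves $V_\nu/(Cl)\to R$. It also shows that $\delta$-solutions have $\Psi(z)\le2\delta RCl$ w.h.p. For any $t>0$,

$$\|z-C(\chi,\chi^*)\|_1\le\Psi(z)/t+2C\,\#\{i:\big||r_i|-\epsilon_0\big|<t\}.\tag{4.7}$$

Choosing first $t$ and then $\delta$ small gives the last claim.

Finally, $0\le V_{\hat\epsilon}=V_\nu-C\nu l\hat\epsilon$. Hence w.h.p. $V_{\hat\epsilon}=O(Cl)$ and $\hat\epsilon\le\epsilon_1\equiv2\bar r$, so $V_{\hat\epsilon}\ge V_{\epsilon_1}$. Apply Lemma 4 with $\nu_1=2Ep_{\epsilon_1}$ in place of $\nu$, and let $R_1$ be the corresponding constant. It gives $V_{\epsilon_1}\ge(R_1-\nu_1\epsilon_1-\gamma)Cl$ w.h.p. By (4.1), the coefficient is positive for small $\gamma$. □

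## 5 The Number of Iterations for ν-SVR and ϵ-SVR

**Definition 3** *Fix $\delta\in(0,1)$. Let $T_\nu(q)$ be the least number of regular iterations, each changing at most $q$ variables, which lead from the standard initial solution to a $\delta$-solution of $(\bar D_\nu)$. Define $T_\epsilon(q)$ likewise for $(D_{\hat\epsilon})$. Define $T_\nu^{\rm one}$ by allowing regular one-sided iterations of any size.*

Lower bounds on these numbers hold even for a selection rule which knows the solution.

**Lemma 6** *W.h.p., $T_\epsilon(q)$ and $T_\nu(q)$ are $\Omega(l)$ for fixed $q$, and they are $\Omega(Cl^{1-2/n})$ for $q=2$.*

**Proof.** In either problem, a $\delta$-solution has $y^T\beta\ge(1-\delta)V=\Omega(Cl)$. By (4.2) with a large fixed $B$, we get $\|\beta\|_1\ge cCl$ for some $c>0$. At least $cl$ variables must therefore change.

Let $I$ be the set of indices whose input has no other input within distance $al^{-1/n}$. A ball of this radius has probability $O(a^n/l)$. So the number of pairs of inputs this close has mean $O(a^nl)$ and variance $O(l)$. For small fixed $a$, w.h.p. at most $cl/2$ indices lie outside $I$. Then $\sum_I|\beta_i|\ge cCl/2$.

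A two-variable iteration adds some $t$ to one $\beta_i$ and subtracts it from another $\beta_j$. If $i$ or $j$ is in $I$, then $\|\phi(x_i)-\phi(x_j)\|\ge c'l^{-1/n}$. By Lemma 1 and the Cauchy–Schwarz inequality, a run of $T$ iterations satisfies

$$\frac{cCl}2\le\frac{2l^{1/n}}{c'}\sum\|\Phi\Delta\beta\|\le\frac{2l^{1/n}}{c'}\sqrt{2TV}.$$

As $V=O(Cl)$, the result follows. □

Let $\mu_{SV}$ be the law of $x$ given $|r|>\epsilon_0$. Its density with respect to $\mu$ is $2p/\nu$. Put

$$M=\Big\|\int\phi\,d\mu_{SV}-\int\phi\,d\mu\Big\|.$$

This is the maximum mean discrepancy (Gretton et al. 2012) between the inputs outside the tube and all inputs. Since $H$ is dense among the continuous functions, $M>0$ exactly when the data are heteroscedastic.

We can now state the main theorem.

**Theorem 2** *Under Assumption 1, each of the following holds w.h.p.*

1. *$T_\epsilon(2)=\Theta(l+Cl^{1-2/n})$.*
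2. *For homoscedastic data, $T_\nu(2)=\Theta(l+Cl^{1-2/n})$.*
3. *For heteroscedastic data and small enough $\delta$, the numbers $T_\nu(2)$, $T_\nu(3)$ and $T_\nu^{\rm one}$ are all $\Theta(Cl)$. For each $\eta>0$ and small enough $\delta$,*
$$T_\nu^{\rm one}\ge(1-\eta)\,\frac{M^2}{2\bar r}\,C\nu l.\tag{5.1}$$
4. *For both kinds of data and each fixed $k\ge1$, $T_\epsilon(N_k+1)$ and $T_\nu(2N_k+2)$ are $O(l+Cl^{1-2k/n})$. In particular $T_\nu(4)=O(T_\epsilon(2))$, and $T_\nu(2N_k+2)=\Theta(l)$ once $2k\ge nA$.*

*The cell method attains all the upper bounds.*

**Proof.** The lower bounds in 1, 2 and 4 are Lemma 6.

For the upper bounds in 1 and 4, take $\hat z\in L_k$ from Lemma 4 with a single group. By Lemma 5 and (1.1), w.h.p. its optimality gap is at most $2\gamma Cl$ in both problems. Both initial solutions have $\beta=0$. Hence $\hat z\in z^0+S_1$ for $(D_{\hat\epsilon})$, and $\hat z\in z^0+S_2$ for $(\bar D_\nu)$. By Lemma 2, the cell method reaches a gap of at most $3\gamma Cl$ in $O(l+Clh^{2k})$ iterations. As $V=\Omega(Cl)$, this is a $\delta$-solution when $\gamma$ is small.

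For 2, let the groups be the cells and put $a_G=\sum_G\alpha_i^0$. Then

$$a_G/C-\sum_G\chi_i=\sum_{i=1}^l1\{i\in G\}(\alpha_i^0/C-\chi_i).$$

The terms are independent. Their sum has variance at most $l\mu(G)$, and it has mean zero because $p=\nu/2$. The same is true for $\chi^*$. So the left side of (4.3), divided by $C$, has mean at most $2\sqrt{lJ}\le2l/\sqrt\Lambda$. Its variance is $O(l)$ by the Efron–Stein inequality. Thus (4.3) holds w.h.p. for large $\Lambda$. Lemma 4 now gives $\hat z\in z^0+S_3$, and we conclude as before.

For the upper bound in 3, use $S_3$ with one cell. Then $\rho$ is a constant and $z^0+S_3$ contains every feasible point. Lemma 2 gives $T_\nu^{\rm one}\le T_\nu(3)\le T_\nu(2)=O(Cl)$.

For the lower bound, consider

$$\frac{\Phi(C\chi-\alpha^0)}{Cl}=\frac1l\sum_i(\chi_i-\alpha_i^0/C)\,\phi(x_i).$$

Its mean is $E[(p(x)-\nu/2)\phi(x)]$, which has norm $\nu M/2$. Its mean squared deviation is at most $1/l$. The same holds for $\chi^*$. Since $\|\Phi v\|\le\|v\|_1$, Lemma 5 shows that for any $\eta'>0$ and small enough $\delta$, w.h.p. every $\delta$-solution has

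$$\|\Phi(\alpha-\alpha^0)\|+\|\Phi(\alpha^*-\alpha^{*0})\|\ge(\nu M-\eta')Cl .$$

Moreover, $F(z^0)-F(z)\le V_\nu=(\nu\bar r+o_P(1))Cl$. Theorem 1 now gives (5.1). □

Parts 3 and 4 show that the composition of the working set can matter more than its size. On heteroscedastic data, minimizing exactly over all of $\alpha$ and all of $\alpha^*$ in turn takes $\Omega(Cl)$ iterations. A bounded number of variables taken from both blocks needs only $O(l)$.

## 6 The Stopping Condition and the Initial Solution

LIBSVM does not stop on the objective value. The *violation* of a feasible pair direction $u$ with entries $\pm1$ is the rate at which the objective decreases along $u$. The solver stops when all violations are at most a tolerance $\tau$. The separation persists under this condition.

**Theorem 3** *Let Assumption 1 hold with heteroscedastic data, and fix a small enough $\tau\in(0,1]$.*

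1. *W.h.p., every regular one-sided method for $(\bar D_\nu)$ from the standard initial solution needs $\Omega(Cl)$ iterations to stop.*
2. *If $C\to\infty$, then for each $\eta>0$ a regular two-variable method for $(D_{\hat\epsilon})$ stops within $\eta Cl$ iterations w.h.p.*
3. *If $f\in H$ and $Ey^2<\infty$, such a method stops within $O(l^{1+\zeta}+Cl^{1-\zeta})$ iterations w.h.p., where $\zeta=2/(3n+14)$.*

**Proof.** For 1, write the difference between an optimum and the final point as a conforming sum of pair directions. Their total weight is at most $C\nu l$, so the gap is at most $\tau C\nu l$. For $\tau<\delta\bar r$ the final point is w.h.p. a $\delta$-solution, and Theorem 2 applies.

For 2, let $\lambda=C/\lceil2C/\tau\rceil\in[\tau/3,\tau/2]$. Run the cell method on $S_1$ with $k=1$, and then run SMO with the maximal violating pair. In both phases, round each step down so that all variables remain multiples of $\lambda$. These iterations are regular.

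Consider the first phase, where $\rho^2\le\gamma/4$ for large $l$. A step which ends at a bound needs no rounding. Any other step has

$$t\ge v/\rho^2\ge\sqrt{2\Gamma}/\rho\ge1\ge2\lambda,$$

because (3.2) fails. As $u$ has entries $\pm1/2$, rounding keeps at least half of the step, and so at least half of the decrease. The count in Lemma 2 therefore at most doubles. As in Theorem 2, this phase ends with a gap of at most $3\gamma Cl$.

In the second phase, the selected pair has violation above $\tau$, room at least $\lambda$ and curvature at most 2. The rounded step is thus at least $\lambda$, and the decrease is at least $\lambda\tau/2\ge\tau^2/6$. The two phases together take

$$O\big(l/\gamma+Cl(\Lambda/l)^{2/n}/\gamma^2\big)+18\gamma Cl/\tau^2\tag{6.1}$$

iterations. A small fixed $\gamma$ proves 2.

For 3, take $\gamma=l^{-\zeta}$ and $\Lambda=l^{7\zeta}$. Then $(\Lambda/l)^{2/n}=\gamma^3$, so $\rho^2\le\gamma/4$ for large $l$, and (6.1) has the stated order. It remains to check that the single-group point $\hat z$ built in Lemma 4 still has gap at most $2\gamma Cl$.

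With a large fixed $k$, its quadratic term is $o(\gamma Cl)$. By (4.4), $\|\hat\beta-Cs\|_1=O_P(\Lambda^{-1/3})Cl$. The Cauchy–Schwarz inequality then gives $|y^T(\hat\beta-Cs)|=O_P(\Lambda^{-1/6})Cl$. Also $y^Ts=(R+O_P(l^{-1/2}))l$. Finally, (4.5) and (4.6) with $\psi=f$ give $V_\nu\le(R+O_P(l^{-1/2}))Cl$. The gap is thus $O_P(\Lambda^{-1/6})Cl=o_P(\gamma Cl)$. □

Next we ask whether another initial solution helps. It does, provided that it uses the targets. Consider the linear program

$$\max\ y^T\beta\qquad\text{over the feasible points of }(\bar D_\nu)\text{ in }L_1.\tag{6.2}$$

For a given mass in a cell, it is best to put $\alpha^*$ on the largest targets and $\alpha$ on the smallest. So in each cell we list the largest target minus the smallest, the second largest minus the second smallest, and so on. We then give mass $C$ to the $\nu l/2$ largest differences overall, the last one fractionally. This solves (6.2) in $O(l\log l)$ time with no kernel evaluations. Initial solutions built from local problems were used for classification by Hsieh et al. (2014).

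**Theorem 4** *Under Assumption 1, consider initial solutions of $(\bar D_\nu)$ with $\alpha^0=\alpha^{*0}$.*

1. *Let $\alpha^0$ depend only on the inputs, and take two distributions with the same $\mu$ and different $p$. For small enough $\delta$ and each $l$, under at least one of them, with probability at least $1/2-o(1)$, every regular one-sided method needs $\Omega(Cl)$ iterations to reach a $\delta$-solution.*
2. *Let $\alpha^0$ be the $\alpha$-part of a solution of (6.2), with $\Lambda$ a large enough constant. Then w.h.p. the cell method on $S_3$, which uses only SMO steps, reaches a $\delta$-solution in $O(l+Cl^{1-2/n})$ iterations.*

**Proof.** For 1, the two values of $E[p(x)\phi(x)]$ are at some distance $d>0$. The vector $\Phi\alpha^0/(Cl)$ has the same law under both distributions. For one of the two values, it is therefore at distance at least $d/2$ from that value with probability at least $1/2$. Under the corresponding distribution, Lemma 5 puts $\Phi\alpha/(Cl)$ within $d/4$ of that value, w.h.p. for all $\delta$-solutions. Now apply Theorem 1.

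For 2, fix $\gamma$ and take $\eta$ from Lemma 4. Let $z$ solve (6.2). Given $\gamma'>0$ and a large enough $\Lambda$, Lemma 4 with a single group shows that $y^T\beta\ge(R-\gamma')Cl$ w.h.p. By (3.1), $\|\Phi\beta\|=o(Cl)$. So (4.5) and (4.6) give $\Psi(z)\le2\gamma'Cl$ w.h.p.

If $\gamma'$ is small, (4.7) yields $\|z-C(\chi,\chi^*)\|_1\le\eta Cl$. The cell masses $a_G=\sum_G\alpha_i=\sum_G\alpha_i^*$ therefore satisfy (4.3). Lemma 4 supplies $\hat z\in z^0+S_3$ with gap at most $2\gamma Cl$, and Lemma 2 with a small $\gamma$ completes the proof. □

## 7 Conclusions and Discussions

The equality form of ν-SVR can need polynomially more SMO iterations than the equivalent ϵ-SVR problem. Three conditions produce the gap: heteroscedastic noise, an initial solution which ignores the targets, and one-sided updates. Theorems 2 and 4 show that the gap can be closed by removing any one of them.

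The form of (5.1) agrees with Tables 1 and 2 of Chang and Lin (2002). Over their eight settings of $C$ and $\nu$, the ν-SVR iteration count divided by $C\nu l$ stays between 4.8 and 5.6 for abalone, and between 2.1 and 3.0 for cadata. We do not claim that (5.1) accounts for these constants. Their ϵ-SVR counts are similar, which is consistent with Theorem 2, since our upper bounds use nearby pairs while their selection ignores distances.

Some questions remain open. Our matching bounds are for a fixed relative accuracy, and the exponent in Theorem 3 is unlikely to be sharp. Methods which pass the minimum on a line, such as that of Glasmachers (2013), are outside Definition 1. The constants in the upper bounds grow with $n$, and we have not tested the two remedies numerically.
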